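# Learning composite functions to high uniform accuracy: sharp rates for all orders of smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional structure is a standard explanation for why functions of many variables can be learned from few samples. The basic model is $g=f\circ G$, where $f:\mathbb R\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R$ are unknown functions of Hölder smoothness $\gamma$ and $\beta$. Juditsky, Lepski and Tsybakov (2009) proved a lower bound on the minimax risk of this model in the uniform norm. They showed that it is attained for $\gamma,\beta\le2$ and left higher smoothness open. We determine the minimax rate, up to constant factors, for all $\gamma$, $\beta$ and $d$. The earlier bound is sharp unless $d\ge3$ and $\beta>\max\{2\gamma,\,2(d-1)/(d-2)\}$. In that range the rate is $(\log n/n)^{2\gamma/(4\gamma+d)}$, which is slower by a power of the sample size $n$. Hence no amount of smoothness of the inner function removes the curse of dimensionality in the uniform norm, although it does so in $L^2$.

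## 1 Introduction

Nonparametric regression asks for an estimate of a function $g$ of $d$ variables from $n$ noisy values. If one knows only that $g$ has smoothness $s$, the optimal uniform error is of order $(\log n/n)^{s/(2s+d)}$ (Stone, 1982), which decays very slowly when $d$ is large. Faster rates require structure. One of the simplest structural assumptions, and the building block of the hierarchical models used in deep learning theory, is
$$
g=f\circ G,\qquad f\in C^\gamma(\mathbb R),\quad G\in C^\beta(\mathbb R^d),
$$
with both factors unknown.

What this assumption buys depends on the norm in which the error is measured. In $L^2$ one can achieve, up to logarithms, the rate $n^{-1/(2+\kappa_2)}$ with $\kappa_2=\max\{1/\gamma,\,d/\beta,\,d/(\beta\gamma)\}$ (Baraud & Birgé, 2014; Schmidt-Hieber, 2020). For large $\beta$ this is the rate of a univariate problem. An $L^2$ bound, however, certifies no individual prediction.

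For the uniform norm, Juditsky, Lepski & Tsybakov (2009) proved in the white noise model that no estimator converges faster than $(\log n/n)^{1/(2+\kappa_0)}$, where
$$
\kappa_0:=\max\Big\{\frac d\beta,\ \frac d{\beta\gamma},\ \frac1\gamma\Big(1+\frac{d-1}\beta\Big)\Big\}.
$$
They constructed estimators attaining this rate for $\gamma,\beta\le2$. Whether it is attainable for higher smoothness was left open. This is the range in which composition should help most, since $\kappa_0\to1/\gamma$ as $\beta\to\infty$. A positive answer would give nearly dimension-free uniform rates.

A reason for doubt comes from a different problem. Berner, Grohs & Voigtlaender (2023) showed that ReLU networks cannot be learned efficiently in the uniform norm. They apply the ReLU to a sum of univariate functions that is positive only near one point. The result is a small bump that can be hidden anywhere in the domain. This bump is itself a composite function, and the construction still works when the inner function is made infinitely smooth. We show that it is the one obstruction missing from $\kappa_0$.

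**Theorem 1.1.** *Let $d\in\mathbb N$ and $\gamma,\beta>0$. In random design regression and in the white noise model, the minimax risk for estimating $f\circ G$ in the uniform norm is of exact order*
$$
\Big(\frac{\log n}{n}\Big)^{\frac1{2+\kappa}},\qquad\text{where}\quad
\kappa:=\max\Big\{\frac d\beta,\ \frac d{\beta\gamma},\ \frac1\gamma\Big(1+\frac{d-1}\beta\Big),\ \frac d{2\gamma}\Big\}. \tag{1}
$$

The setting is made precise in Section 2, where Theorem 1.1 is split into Theorems 2.1 and 2.2.

As an example, take $d=\beta=20$ and $\gamma=1$, and ignore logarithms. The $L^2$ error can be made of order $n^{-1/3}$, and the earlier lower bound for the uniform error is $n^{-1/3.95}$. The true uniform rate is $n^{-1/12}$. Halving the error therefore takes $8$ times as much data in $L^2$, but $4096$ times as much in the uniform norm.

**Remark 1.2.** Comparing the four terms in (1) shows that $\kappa>\kappa_0$ if and only if
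$$
d\ge3\quad\text{and}\quad\beta>\max\Big\{2\gamma,\ \frac{2(d-1)}{d-2}\Big\}. \tag{2}
$$
The lower bound of Juditsky et al. is thus sharp outside (2), in particular for all $\gamma,\beta$ when $d=2$. It is not sharp anywhere inside (2).

**Remark 1.3.** The new lower bound $(\log n/n)^{2\gamma/(4\gamma+d)}$ already holds for generalized additive models $f(G_1(x_1)+\dots+G_d(x_d))$. These can be estimated at a univariate rate in $L^2$ (Horowitz & Mammen, 2007). Under (2), Theorems 2.1 and 2.2 show that assuming additivity does not improve the uniform rate at all.

### 1.1 Related Work

The closest work is that of Juditsky et al. (2009). The lower bounds corresponding to the three terms of $\kappa_0$ are theirs, and we reprove them only to cover both observation models. If $d=1$, $\beta\le1$ or $\beta\le\gamma$, an ordinary kernel estimator is optimal. To our knowledge, the rate was unknown in the remaining range $d\ge2$, $\beta>\max\{2,\gamma\}$.

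For $\beta\le2$, the inner function may locally be treated as affine, so one can average the data along flat pieces of its level sets. The unknown direction is selected by comparing pairs of convolution kernels; see also Goldenshluger & Lepski (2009). That comparison relies on the commutativity of convolutions. For $\beta>2$ one must average along curved level sets, and such averages do not commute. Our replacement for commutativity is Proposition B.3. It uses two classical tools, dyadic frequency decomposition and non-stationary phase (Stein, 1993). The final estimator is a minimum distance estimator in the tradition of Yatracos (1985).

Horowitz & Mammen (2007), Baraud & Birgé (2014) and Schmidt-Hieber (2020) treat composite models of arbitrary smoothness, including deeper ones. They work with integrated losses, for which a single narrow bump is negligible.

Our lower bound adapts the construction of Berner et al. (2023), who study noiseless samples of ReLU networks. Hidden bumps also yield lower bounds for neural network approximation spaces (Grohs & Voigtlaender, 2021), Barron spaces (Voigtlaender, 2022), and tanh networks in finite precision (Grohs & Trödler, 2026).

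### 1.2 Notation

We write $\varrho(t)=\max\{0,t\}$ for the ReLU, $B(x,r)$ for the closed Euclidean ball, and $B_r=B(0,r)$. For $s>0$, put $\underline s=\lceil s\rceil-1$ and
$$
[u]_s=\max_{|\alpha|=\underline s}\ \sup_{x\ne y}\frac{|\partial^\alpha u(x)-\partial^\alpha u(y)|}{|x-y|^{s-\underline s}},\qquad
\|u\|_{C^s}=\max_{|\alpha|\le\underline s}\|\partial^\alpha u\|_\infty+[u]_s .
$$
We set $\langle u,\psi\rangle=\int u\psi$ and write $|\nu|$ for the variation of a signed measure $\nu$. All constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d,\gamma,\beta$ and the radii $L_1,L_2$ introduced below. "Bounded" means bounded by such a constant. In bounds on derivatives, the constant may also depend on the order.

## 2 Main Results

Sections 2.1 and 2.2 define the observation models and the target classes. Sections 2.3 and 2.4 state the two bounds and outline their proofs.

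### 2.1 Estimators based on noisy observations

Let $Q=[-2,2]^d$. We consider two models.

1. *Regression.* We observe $(X_i,Y_i)_{i=1}^n$ with $Y_i=g(X_i)+\xi_i$. The $X_i$ are uniform on $Q$, the $\xi_i$ are standard normal, and all are independent.
2. *White noise.* We observe $dY=g\,dx+n^{-1/2}\,d\mathbb W$ on $Q$, where $\mathbb W$ is standard Gaussian white noise.

In either model, the minimax risk of a class $U$ is
$$
\mathrm{err}_n(U):=\inf_{\hat g}\ \sup_{g\in U}\ \mathbb E_g\|\hat g-g\|_{L^\infty([-1,1]^d)},
$$
where the infimum is over all estimators. As in Juditsky et al. (2009), the loss is measured away from the boundary of the observation domain.

### 2.2 Classes of composite functions

For $\gamma,\beta,L_1,L_2>0$, let
$$
\mathcal G:=\{f\circ G:\ \|f\|_{C^\gamma(\mathbb R)}\le L_1,\ \|G\|_{C^\beta(\mathbb R^d)}\le L_2\}.
$$
Let $\mathcal G_{\rm add}\subset\mathcal G$ be the subclass in which $G(x)=\sum_iG_i(x_i)$.

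### 2.3 Lower bound

**Theorem 2.1.** *In both models and for all sufficiently large $n$,*
$$
\mathrm{err}_n(\mathcal G)\gtrsim\Big(\frac{\log n}n\Big)^{\frac1{2+\kappa}}
\qquad\text{and}\qquad
\mathrm{err}_n(\mathcal G_{\rm add})\gtrsim\Big(\frac{\log n}n\Big)^{\frac{2\gamma}{4\gamma+d}}.
$$

*Proof.* Combine Lemmas A.1 and A.2 in the appendix. ∎

The new term $d/(2\gamma)$ arises as follows.

1. For every center $y$ and every $\tau\le1$, a fixed multiple of $\varrho(\tau-|x-y|^2)^\gamma$ agrees on $Q$ with a member of $\mathcal G_{\rm add}$. The inner function is quadratic, so this holds for every $\beta$.
2. This bump has height $\delta=\tau^\gamma$, and its support has volume of order $\tau^{d/2}=\delta^{d/(2\gamma)}$.
3. Polynomially many such bumps have disjoint supports. They cannot be told apart unless $n\delta^2\cdot\delta^{d/(2\gamma)}\gtrsim\log n$.

### 2.4 Upper bound

**Theorem 2.2.** *In both models and for all sufficiently large $n$, we have $\mathrm{err}_n(\mathcal G)\lesssim(\log n/n)^{1/(2+\kappa)}$.*

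*Proof.* Combine Proposition B.4 and Lemma B.5 in the appendix. ∎

The proof recovers the point values of any difference $g_1-g_2$ of members of $\mathcal G$, up to an error $O(\delta)$, from polynomially many linear functionals. Each functional can be estimated with variance $O(\delta^{-\kappa}/n)$. There are four steps.

1. We split $g_1-g_2$ into dyadic frequency bands. In each band, the inner functions can locally be replaced by polynomials $P_1,P_2$.
2. Where $\nabla P_i$ is small, the high frequencies of $f_i\circ P_i$ are negligible. Elsewhere they form a wave that oscillates across the level sets of $P_i$ and varies slowly along them.
3. If the two families of level sets stay close together, one average along a level set reproduces both waves. If they separate, a suitable average along a level set of $P_2$ reproduces the second wave and cancels the first.
4. The errors and variances decay geometrically away from the lowest and highest bands, so summing them loses no logarithm.

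## 3 Discussion and Limitations

**Discussion.** The uniform rate is governed by three kinds of perturbation: a bump of the inner function, a local displacement of a level set, and a cap cut out by the outer function near an extremum of the inner function. The first two become easier to detect as $\beta$ grows. The third does not, and under (2) it determines the rate. This suggests that dimension-free pointwise guarantees for compositional models require assumptions on the critical points of the inner functions.

**Limitations and Outlook.** Our estimator uses $\gamma,\beta,L_1,L_2$, and we make no claim about its running time. We do not track how the constants depend on $d$. The upper bound covers one composition with a scalar intermediate variable, and it does not cover estimation at the boundary of $Q$. Deeper compositions, as well as noiseless or adaptively chosen samples, are not treated here.

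## A Proof of the lower bound in Section 2.3

In both appendices, $\delta>0$ is sufficiently small and $\tau:=\delta^{1/\gamma}$.

### A.1 Construction of bumps implemented by composite functions

**Lemma A.1.** *Let $\kappa'$ be any of the four terms in (1). There are constants $a_0,c,C>0$ such that for every $a\in(0,a_0]$ there exist $J\ge\delta^{-c}$, points $y^1,\dots,y^J\in[-1,1]^d$, and functions $g_0,\dots,g_J\in\mathcal G$ with the following properties on $Q$:*

- *$|g_j-g_0|\le a\delta$, with equality at $y^j$, for $1\le j\le J$;*
- *the sets $\{g_j\ne g_0\}$ are pairwise disjoint and have volume at most $C\delta^{\kappa'}$.*

*For $\kappa'=d/(2\gamma)$, the functions can be taken in $\mathcal G_{\rm add}$.*

*Proof.* If $\|F\|_{C^\gamma}$ and $\|H\|_{C^\beta}$ are bounded, then $aF\circ H\in\mathcal G$ for all small $a$. Indeed, take $G=c'H$ and $f=aF(\cdot/c')$ with a small constant $c'$. It therefore suffices to construct bounded $F$ and $H$ that give bumps of height $\delta$.

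Fix smooth functions $\iota,\eta:\mathbb R\to[0,1]$ and $\zeta:\mathbb R^d\to[0,1]$ as follows. The function $\iota$ has compact support and equals $1$ on $[-3,3]$. The function $\eta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\zeta$ is supported in $B_1$, and $\zeta(0)=1$. Put $h=\tau^{1/\beta}$. Unless stated otherwise, $g_0=0$.

*The term $d/(2\gamma)$.* Take
$$
F(t)=\iota(t)\varrho(t)^\gamma,\qquad H_y(x)=\tau-\sum_{i=1}^d\iota(x_i-y_i)(x_i-y_i)^2 .
$$
On $Q$ we have $F(H_y(x))=\varrho(\tau-|x-y|^2)^\gamma$. This has its maximum $\delta$ at $y$ and vanishes outside $B(y,\sqrt\tau)$.

*The term $d/\beta$.* Take $F(t)=\iota(t)t$ and $H_y(x)=\delta\zeta((x-y)/\delta^{1/\beta})$.

*The term $d/(\beta\gamma)$.* Take $F(t)=\delta\eta(t/\tau)$ and $H_y(x)=\tau\zeta((x-y)/h)$.

*The term $(1+(d-1)/\beta)/\gamma$.* Let $H(x)=\iota(x_1)x_1$. For $d\ge2$, take $F(t)=\delta\eta(t/\tau)$ and $g_0=aF\circ H$. For $y$ with $y_1=0$, put $H_y(x)=H(x)+\tau\zeta((x-y)/h)$. On $Q$, the difference $F\circ H_y-F\circ H$ lies in $[0,\delta]$ and equals $\delta$ at $y$. It vanishes unless $|x-y|\le h$ and $|x_1|\le\tau$, and this set has volume $O(\tau h^{d-1})$. For $d=1$, compose $H$ with $F_y(t)=\delta\zeta((t-y)/\tau)$ instead.

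In each case the bump is supported in a ball about $y$ whose radius is a fixed positive power of $\delta$. Let $y$ run through the admissible points of $[-1,1]^d$ on a grid whose mesh is three times this radius. ∎

### A.2 A general lower bound

**Lemma A.2.** *If a class $U$ contains families as in Lemma A.1 for an exponent $\kappa'$, then $\mathrm{err}_n(U)\gtrsim(\log n/n)^{1/(2+\kappa')}$ for large $n$.*

*Proof.* We use the following form of Fano's inequality (Tsybakov, 2009, Theorem 2.5). Suppose that $J\ge2$, that $g_0,\dots,g_J$ have pairwise distances at least $2s$, and that the corresponding laws satisfy $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac1{10}\log J$. Then for every estimator there is a $j$ under which its error is at least $s$ with probability at least an absolute positive constant.

Take $\delta=(\log n/n)^{1/(2+\kappa')}$. The pairwise uniform distances on $[-1,1]^d$ are at least $a\delta$. In both models,
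$$
\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\tfrac n2\|g_j-g_0\|_{L^2(Q)}^2\le Ca^2n\delta^{2+\kappa'}=Ca^2\log n .
$$
Since $\log J\gtrsim\log n$, the condition holds when $a$ is a small constant. ∎

## B Proof of the upper bound in Section 2.4

Call $\omega\in C_c^\infty$ a *kernel of order $k$* if $\int\omega q=q(0)$ for all polynomials $q$ of degree at most $k$. Every ball supports such a kernel, even a ball that does not contain the origin. To see this, fix a nonzero smooth $\zeta\ge0$ supported in the ball, and represent the functional $q\mapsto q(0)$ in the inner product $\int q_1q_2\zeta$.

Fix
$$
\theta:=\frac1{6d\lceil\beta\rceil},\qquad m:=\Big\lceil\frac{1+2\gamma}\theta\Big\rceil,\qquad M:=\lceil\beta\rceil\,(m+\lceil\gamma\rceil).
$$
Let $K$ be a kernel of order $M$ supported in $B_1\subset\mathbb R^d$. Then $\chi:=2^dK(2\,\cdot)-K$ annihilates polynomials of degree at most $M$. With $K_R=R^dK(R\,\cdot)$ and $\chi_R=R^d\chi(R\,\cdot)$, define
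$$
S_Ru:=K_R*u,\qquad \Delta_Ru:=S_{2R}u-S_Ru=\chi_R*u .
$$
For $0<s\le M$, Taylor's theorem gives
$$
|u(x)-S_Ru(x)|\lesssim R^{-s}[u]_s,\qquad|\Delta_Ru(x)|\lesssim\min\{\|u\|_\infty,\ R^{-s}[u]_s\}, \tag{3}
$$
with norms taken on $B(x,1/R)$.

In Sections B.1–B.3 we assume
$$
d\ge2\quad\text{and}\quad\beta>\max\{1,\gamma\}, \tag{4}
$$
and $f,f_1,f_2$ denote functions of $C^\gamma$ norm at most $L_1$.

### B.1 Reduction to polynomial inner functions

Let $\mathcal P$ be the set of polynomials on $\mathbb R^d$ of degree at most $\underline\beta$ whose coefficients have absolute value at most $L_2+1$. Let $\mathcal P_\delta\subset\mathcal P$ consist of those with coefficients in $\tau^\beta\mathbb Z$. Then $|\mathcal P_\delta|\le\delta^{-C}$.

**Lemma B.1.** *Let $\|G\|_{C^\beta}\le L_2$, and obtain $P\in\mathcal P_\delta$ by rounding the coefficients of the Taylor polynomial of $G$ at $0$. For $1\le R\le1/\tau$ and $0<h\le1$,*
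$$
\sup_{B_h}|\Delta_R(f\circ G-f\circ P)|\lesssim
\begin{cases}h^{\beta\gamma}+R^{-\beta\gamma}&\text{if }\gamma\le1,\\ h^\beta R^{1-\gamma}+R^{-\beta}&\text{if }\gamma>1.\end{cases}
$$

*Proof.* Put $\rho=h+1/R\in[\tau,2]$ and $E=G-P$. On $B_\rho$ we have $[E]_\beta\lesssim1$ and $|\partial^\alpha E|\lesssim\rho^{\beta-|\alpha|}$ for $|\alpha|\le\underline\beta$. If $\gamma\le1$, then $|f\circ G-f\circ P|\lesssim\rho^{\beta\gamma}$ on $B_\rho$, and the claim follows.

Let $\gamma>1$. The univariate analogues of $S_1$ and $\Delta_R$ give a uniformly convergent expansion $f=\sum_\sigma f_\sigma$ over $\sigma\in\{1,\frac12,\frac14,\dots\}$, with $\|f_\sigma^{(i)}\|_\infty\lesssim\sigma^{\gamma-i}$ for every $i\ge0$. Write
$$
f_\sigma\circ G-f_\sigma\circ P=\int_0^1E\cdot f_\sigma'(P+tE)\,dt .
$$
On $B_\rho$ consider the scaled norms $\|u\|_{(b)}=\|u(b\,\cdot)\|_{C^\beta(B_{\rho/b})}$. They increase with $b$ and are submultiplicative up to a constant. We have $\|E\|_{(\rho)}\lesssim\rho^\beta$.

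The function $x\mapsto(P+tE)(\sigma x)/\sigma$ has bounded derivatives of orders $1,\dots,\underline\beta$ and a bounded $\beta$-seminorm. The chain rule therefore gives $\|f_\sigma'(P+tE)\|_{(\sigma)}\lesssim\sigma^{\gamma-1}$. With $b=\min\{\sigma,\rho\}$, the integrand thus has $\|\cdot\|_{(b)}$ norm $O(\rho^\beta\sigma^{\gamma-1})$. By (3),
$$
\sup_{B_h}|\Delta_R(f_\sigma\circ G-f_\sigma\circ P)|\lesssim\rho^\beta\sigma^{\gamma-1}\big(\min\{1,(R\sigma)^{-\beta}\}+(R\rho)^{-\beta}\big).
$$
Since $0<\gamma-1<\beta$, the sum over $\sigma$ is $O(\rho^\beta R^{1-\gamma}+R^{-\beta})$, which implies the claim. ∎

### B.2 One polynomial inner function

Let $P\in\mathcal P$ and suppose that $\lambda:=|\nabla P(0)|>0$. Note that $\lambda\lesssim1$. Put $e=\nabla P(0)/\lambda$, let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{d-1}$, and define
$$
\bar P(x):=\frac{P(x)-P(0)}\lambda,\qquad p(v):=\frac{\bar P(\lambda v)}\lambda .
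$$
The polynomial $p$ has bounded coefficients, and $\nabla p(0)=e$. Fix a constant $c_0\in(0,1)$ such that $|\nabla p-e|\le\frac14$ on $B_{3c_0}$ for all such $P$.

Apply the inverse function theorem to $v\mapsto(\pi v,p(v))$ and rescale. This shows that $x\mapsto(\pi x,\bar P(x))$ has a local inverse $\Gamma:B_{c_0\lambda}\to B_{2c_0\lambda}$. It is $2$-bi-Lipschitz, its image contains $B_{c_0\lambda/2}$, it fixes $0$, and $D\Gamma(0)$ is orthogonal. On the respective balls,
$$
|\partial^\alpha\Gamma|\lesssim\lambda^{1-|\alpha|},\qquad|\partial^\alpha\bar P|\lesssim\lambda^{1-|\alpha|}. \tag{5}
$$
The maps $z\mapsto\Gamma(z,t)$ parametrize the level sets of $P$ near $0$. Put $C_0:=2/c_0$.

**Lemma B.2.** *Let $P\in\mathcal P$ and $R\ge1$.*

*(a) For $x\in B_1$, we have $|\Delta_R(f\circ P)(x)|\lesssim(|\nabla P(x)|/R+R^{-2})^\gamma$.*

*(b) If $R\lambda\ge C_0$, there is a smooth function $A$ on $B_{2c_0}\times\mathbb R$, bounded together with each of its derivatives, such that*
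$$
\Delta_R(f\circ P)(x)=(\lambda/R)^\gamma\,(\partial_t^mA)\big(x/\lambda,\ R\bar P(x)\big)\qquad\text{for }x\in B_{2c_0\lambda}.
$$

*Proof.* (a) Let $q$ be the Taylor polynomial of $f$ at $P(x)$ of degree $\underline\gamma$. Then $q\circ P$ has degree at most $M$, so $\Delta_R$ annihilates it. On $B(x,1/R)$,
$$
|(f-q)\circ P|\lesssim|P-P(x)|^\gamma\lesssim(|\nabla P(x)|/R+R^{-2})^\gamma .
$$

(b) Put $N=R\lambda$ and $F(t)=(R/\lambda)^\gamma f(P(0)+\lambda t/R)$, so that $[F]_\gamma\le L_1$. Then
$$
\Delta_R(f\circ P)(\lambda v)=(\lambda/R)^\gamma\int\chi(w)\,F\big(Np(v)-s(v,w)\big)\,dw,
$$
where $s(v,w):=N\big(p(v)-p(v-w/N)\big)$. This is a polynomial with bounded coefficients and of degree at most $\underline\beta$ in $w$. For $|v|\le2c_0$ and $|w|\le2$,
$$
e\cdot\nabla_ws=e\cdot\nabla p(v-w/N)\ge\tfrac34 .
$$
We may therefore change variables to $(\pi w,s)$ and integrate out $\pi w$. This shows that the image of $\chi(w)\,dw$ under $s(v,\cdot)$ has a density $k(v,s)$. The density is smooth, has bounded derivatives, and is supported in a bounded $s$-interval. By the choice of $M$,
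$$
\int k(v,s)s^j\,ds=\int\chi(w)s(v,w)^j\,dw=0\qquad\text{for }0\le j\le m+\underline\gamma .
$$
Hence $k=\partial_s^m\tilde k$, where $\tilde k$ has the same smoothness and support properties and has vanishing moments of orders $0,\dots,\underline\gamma$.

Define $A(v,t)=\int\tilde k(v,s)F(t-s)\,ds$. The claimed identity then holds. Every derivative of $A$ can be placed on $\tilde k$, which preserves the vanishing moments. Subtracting the Taylor polynomial of $F$ at $t$ bounds this derivative by a constant times $[F]_\gamma$. ∎

### B.3 Two polynomial inner functions

The next result is the main step. It gives a measure that is spread out in $d-1$ directions and reproduces the point values of two composite functions at once, whatever the outer functions are.

**Proposition B.3.** *Let $P_1,P_2\in\mathcal P$, $R\ge1$, $C_0/R\le\Lambda\le1$ and $0<h\le1$. Put*
$$
\ell:=\min\{\Lambda(R\Lambda)^{-\theta},\ h\Lambda^\theta\}.
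$$
*There is a signed measure $\nu$ on $B_h$, independent of $f_1$ and $f_2$, such that*
$$
|\nu|(B_h)\lesssim1,\qquad\sup_x|\nu|\big(B(x,1/R)\big)\lesssim(R\ell)^{-(d-1)}, \tag{6}
$$
*and such that the functions $b_i:=\Delta_R(f_i\circ P_i)$ satisfy*
$$
\Big|b_i(0)-\int b_i\,d\nu\Big|\lesssim\varepsilon:=(\Lambda/R)^\gamma\qquad\text{for }i=1,2. \tag{7}
$$

*Proof.* We attach an index $i$ to the objects of Section B.2, and assume by symmetry that $\lambda_1\le\lambda_2$. If $\lambda_2\le\Lambda$, then $\nu=0$ works by Lemma B.2(a). So let $\lambda_2>\Lambda$, and put
$$
\lambda:=\max\{\lambda_1,\Lambda\},\qquad r:=c_1\min\{\lambda(R\lambda)^{-\theta},h\},\qquad W:=(\lambda/\Lambda)^{\theta/2}\ge1,
$$
where $c_1\le c_0/16$ is a small constant. Since $\Lambda\le\lambda\lesssim1$, $\theta\le\frac12$ and $m\theta\ge1+2\gamma$, we have
$$
r/W^2\gtrsim\ell,\qquad(r/\lambda)^m\le(R\lambda)^{-1-2\gamma},\qquad(\lambda/R)^\gamma W^{-m}\le\varepsilon. \tag{8}
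$$
The rest of the proof has five steps.

**Step 1: Averages along level sets.** We use a fixed finite list of kernels of order $m-1$ supported in $B_4\subset\mathbb R^{d-1}$. It contains a kernel $\omega_0$ supported in $B_1$. The other members are specified in Step 4.

Let $\lambda_i\ge\lambda$, $|x|\le2r$ and $r/W^2\le r'\le r$. For $\omega$ in the list, define the measure $\mu=\mu_i[x,\omega,r']$ by
$$
\int u\,d\mu=\int\omega(z)\,u\big(\Gamma_i(\pi_ix+r'z,\ \bar P_i(x))\big)\,dz .
$$
It is supported in $B_{10r}\subset B_h$. It satisfies (6), because the values of $z$ that are mapped into a given ball of radius $1/R$ lie in a ball of radius $1/(Rr')$.

On a level set of $P_i$, the second argument in Lemma B.2(b) is constant. By (5), the $m$-th derivatives of $z\mapsto b_i(\Gamma_i(z,t))$ are therefore $O((\lambda_i/R)^\gamma\lambda_i^{-m})$. Taylor's theorem, the inequality $m\ge\gamma$ and (8) give
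$$
\Big|b_i(x)-\int b_i\,d\mu\Big|\lesssim\Big(\frac{\lambda_i}R\Big)^\gamma\Big(\frac r{\lambda_i}\Big)^m\le\Big(\frac\lambda R\Big)^\gamma\Big(\frac r\lambda\Big)^m\le R^{-2\gamma}\le\varepsilon. \tag{9}
$$

**Step 2: One small gradient.** Suppose that $\lambda_1\le\Lambda$. Then $r\le\Lambda$, so $|\nabla P_1|\lesssim\Lambda$ on $B_{10r}$. Lemma B.2(a) gives $|b_1|\lesssim\varepsilon$ there. Together with (9), this shows that $\nu=\mu_2[0,\omega_0,r]$ works. From now on, $\lambda=\lambda_1>\Lambda$.

**Step 3: The relative phase.** Let $\Sigma:=\{\Gamma_1(rz,0):|z|\le1\}\subset B_{2r}$. This is a piece of the level set $\{\bar P_1=0\}$, and it contains $0$. For $x\in\Sigma$ and $|z|\le4$, put
$$
\Xi_x(z):=\Gamma_2\big(\pi_2x+rz,\ \bar P_2(x)\big),\qquad\varphi_x(z):=R\bar P_1(\Xi_x(z)),\qquad T(x):=\sup_{B_3}|\varphi_x| .
$$
Thus $T(x)$ measures, in units of $1/R$, how far the level set of $P_2$ through $x$ moves away from that of $P_1$. We have $\varphi_x(0)=0$. By Lemma B.2(b),
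$$
b_1(\Xi_x(z))=(\lambda/R)^\gamma(\partial_t^mU_x)(z,\varphi_x(z)),\qquad U_x(z,t):=A_1(\Xi_x(z)/\lambda,t). \tag{10}
$$
By (5) and $r\le\lambda\le\lambda_2$, the function $U_x$ is bounded together with each of its derivatives. For the same reason, $|\partial^\alpha\varphi_x|\lesssim R\lambda(r/\lambda)^{|\alpha|}$ for $|\alpha|\ge1$. By (8), this is bounded when $|\alpha|\ge m$.

Hence $\varphi_x$ differs from its Taylor polynomial of degree $m-1$ by a function whose derivatives of orders $0,\dots,m+1$ are bounded on $B_4$. All norms on polynomials of degree $m-1$ are equivalent, so
$$
\max_{|\alpha|\le m+1}\ \sup_{B_4}|\partial^\alpha\varphi_x|\lesssim1+\sup_{B_1}|\varphi_x|. \tag{11}
$$

**Step 4: The level sets separate.** Suppose that $T(x)\ge W$ for all $x\in\Sigma$. Fix $x\in\Sigma$ and write $T=T(x)\ge1$. Since $\varphi_x(0)=0$, some partial derivative satisfies $|\partial_j\varphi_x|\ge T/(3\sqrt d)$ at a point of $B_3$. By (11), there is a constant $c_2\in(0,1]$ such that
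$$
|\partial_j\varphi_x|\ge T/(6\sqrt d) \tag{12}
$$
on the ball of radius $c_2$ about that point.

The constant $c_2$ does not depend on the list of kernels. We choose the list so that every ball of radius $c_2$ centered in $B_3$ contains the support of one of its members. Let $\omega_x$ be the first member on whose support (12) holds for some $j$. This choice is Borel measurable in $x$. Put $\nu_x:=\mu_2[x,\omega_x,r]$.

For any smooth function $U$, on the support of $\omega_x$,
$$
(\partial_tU)(z,\varphi_x(z))=\frac{\partial_{z_j}\big[U(z,\varphi_x(z))\big]-(\partial_{z_j}U)(z,\varphi_x(z))}{\partial_j\varphi_x(z)} .
$$
By (11) and (12), the function $T/\partial_j\varphi_x$ has bounded derivatives of orders $0,\dots,m$ there. We insert (10) into $\int b_1\,d\nu_x$, apply this identity and integrate by parts, $m$ times in all. Each round removes one $t$-derivative and gains a factor $1/T$. With (8) and (9), we obtain
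$$
\Big|\int b_1\,d\nu_x\Big|\lesssim(\lambda/R)^\gamma T^{-m}\le\varepsilon,\qquad\int b_2\,d\nu_x=b_2(x)+O(\varepsilon).
$$
Now let $\mu:=\mu_1[0,\omega_0,r]$, which is supported in $\Sigma$, and define
$$
\nu:=\nu_0+\mu-\int\nu_x\,d\mu(x).
$$
This measure is supported in $B_h$ and satisfies (6), because $\mu$ and all $\nu_x$ do. Moreover,
$$
\int b_1\,d\nu=\int b_1\,d\mu+O(\varepsilon)=b_1(0)+O(\varepsilon),
$$
$$
\int b_2\,d\nu=b_2(0)+\int b_2\,d\mu-\int b_2\,d\mu+O(\varepsilon)=b_2(0)+O(\varepsilon).
$$
This proves (7).

**Step 5: The level sets stay close.** It remains to treat the case in which $T(x^*)<W$ for some $x^*\in\Sigma$. We first show that
$$
\sup_{B_1}|\varphi_0|\lesssim W. \tag{13}
$$
Consider $q:=\bar P_1\circ\Gamma_2$ on $B_{8r}$, so that $\varphi_0(z)=Rq(rz,0)$. We have $q(0)=0$ and $|\nabla q(0)|=1$. By (5), $|\nabla q-\nabla q(0)|\le\frac14$ if $c_1$ is small enough.

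Write $x^*=\Gamma_2(z^*,t^*)$, where $|z^*|\le2r$ and $|(z^*,t^*)|\le4r$. The assumption $T(x^*)<W$ gives
$$
|q(z,t^*)|\le W/R\qquad\text{whenever }|z-z^*|\le3r,
$$
and in particular whenever $|z|\le r$. There are two possibilities.

- If $|\partial_tq(0)|\ge\frac12$, then $|\partial_tq|\ge\frac14$ throughout. Comparing $q(0,t^*)$ with $q(0,0)=0$ gives $|t^*|\le4W/R$. Hence $|q(z,0)|\lesssim W/R$ for $|z|\le r$.
- Otherwise $|\nabla_zq(0)|\ge\frac12$, so the derivative of $q$ in one fixed $z$-direction is at least $\frac14$ throughout. Since $q(z^*,t^*)=0$, we get $W>T(x^*)\ge3Rr/4$. Hence $|q(z,0)|\lesssim r\lesssim W/R$ for $|z|\le r$.

This proves (13). By (10), (11) and (13), the $m$-th derivatives of $b_1\circ\Xi_0$ are $O((\lambda/R)^\gamma W^m)$. Take $\nu:=\mu_2[0,\omega_0,r/W^2]$. Taylor's theorem and (8) give
$$
\Big|b_1(0)-\int b_1\,d\nu\Big|\lesssim(\lambda/R)^\gamma W^m\,W^{-2m}\le\varepsilon .
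$$
The bound for $b_2$ is (9). ∎

### B.4 Summation over frequencies

We no longer assume (4). Put $V:=\delta^\kappa$. By (1),
$$
V\le\tau^{d/2},\qquad V\le\tau^{1+(d-1)/\beta},\qquad V\le\tau^{d\max\{\gamma,1\}/\beta}. \tag{14}
$$

**Proposition B.4.** *For small $\delta$, there is a family $\Psi$ of at most $\delta^{-C}$ functions supported in $Q$ such that $\|\psi\|_2^2+\|\psi\|_\infty\lesssim1/V$ for all $\psi\in\Psi$, and*
$$
\|g_1-g_2\|_{L^\infty([-1,1]^d)}\le C\delta+\max_{\psi\in\Psi}|\langle g_1-g_2,\psi\rangle|\qquad\text{for all }g_1,g_2\in\mathcal G .
$$

*Proof.* By the chain rule, $\mathcal G$ is bounded in $C^s$ with $s=\min\{\beta,\gamma,\beta\gamma\}$. It therefore suffices to control $D:=g_1-g_2$ on a grid of $\delta^{-O(1)}$ points in $[-1,1]^d$. Since $\mathcal G$ is translation invariant, it suffices to control $D(0)$ using functions supported in $B_1$.

Put $R_0:=C_0V^{-1/d}$ and $\psi_*:=K_{R_0}(-\,\cdot)$. Then $\langle D,\psi_*\rangle=S_{R_0}D(0)$, and $\psi_*$ satisfies the required norm bounds. If (4) fails, then $d=1$, $\beta\le1$ or $\beta\le\gamma$, and in each case $\kappa\ge d/s$. By (3), $|D(0)-\langle D,\psi_*\rangle|\lesssim R_0^{-s}\le\delta$, and we are done.

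Assume (4), so that $s=\gamma$. Let $\mathcal R$ be the set of frequencies $R=2^jR_0\le1/\tau$ with integer $j\ge0$. By (3),
$$
D(0)=S_{R_0}D(0)+\sum_{R\in\mathcal R}\Delta_RD(0)+O(\delta). \tag{15}
$$

**Step 1: Choice of parameters.** For $R\in\mathcal R$, put
$$
u:=R\sqrt\tau,\qquad y:=R\tau,\qquad w:=\max\{1/u,\ y\}.
$$
We have $y\le1$, and (14) gives $u\ge C_0$. Summing two geometric series shows that
$$
\sum_{R\in\mathcal R}w^c\lesssim1\qquad\text{for each fixed }c>0. \tag{16}
$$
Define
$$
\Lambda:=y\,w^\theta,\qquad H:=\tau^{1/\beta}y^{\varrho(\gamma-1)/\beta},\qquad h:=Hy^\theta .
$$
Then $h\le\tau^{1/\beta}$, $y^2\le\Lambda\le1$ and $C_0\le u^{2-\theta}\le R\Lambda\le u^2$.

For each pair $P_1,P_2\in\mathcal P_\delta$, let $\nu_R$ be the measure given by Proposition B.3 for these parameters. Put
$$
\psi_R(x'):=\int\chi_R(x-x')\,d\nu_R(x),\qquad\psi:=\psi_*+\sum_{R\in\mathcal R}\psi_R .
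$$
This defines at most $|\mathcal P_\delta|^2$ functions $\psi$. For small $\delta$ they are supported in $B_1$.

**Step 2: The error.** Write $g_i=f_i\circ G_i$ and choose $P_i$ as in Lemma B.1. We have $\langle D,\psi_R\rangle=\int\Delta_RD\,d\nu_R$ and $(\Lambda/R)^\gamma=\delta w^{\theta\gamma}$. If $\gamma\le1$, then $h^{\beta\gamma}=\delta y^{\theta\beta\gamma}$. If $\gamma>1$, then $h^\beta R^{1-\gamma}=\delta y^{\theta\beta}$.

With $\beta':=\beta\min\{\gamma,1\}$, Lemma B.1 and Proposition B.3 therefore give
$$
|\Delta_RD(0)-\langle D,\psi_R\rangle|\lesssim\delta w^{\theta\gamma}+\delta w^{\theta\beta'}+R^{-\beta'} .
$$
Since $\kappa\ge d/\beta'$, we have $R_0^{-\beta'}\le\delta$. By (15) and (16), it follows that $|D(0)-\langle D,\psi\rangle|\lesssim\delta$.

**Step 3: The norms.** By (6), $\|\psi_R\|_1\lesssim1$ and $\|\psi_R\|_\infty\lesssim R/\ell^{d-1}$. The bounds in Step 1 give
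$$
\ell\ge\min\{\sqrt\tau\,u^{1-3\theta},\ Hy^{3\theta}\}.
$$
We claim that
$$
\frac{(\sqrt\tau\,u)^{d-1}}R=\tau^{d/2}u^{d-2}\ge Vu^{1/\beta}\qquad\text{and}\qquad\frac{H^{d-1}}R\ge Vy^{-1/\beta}. \tag{17}
$$
For $d\ge3$, the first inequality follows from $V\le\tau^{d/2}$ and $\beta>1$. For $d=2$, it follows from $V\le\tau^{1+1/\beta}$ and $u\le1/\tau$.

In the second inequality, substitute $R=y/\tau$. The logarithms of both sides are then affine in $\log y$, so it suffices to check the endpoints $y=1$ and $y=\tau$. These cases follow from the second and third bounds in (14), respectively.

Since $3\theta(d-1)\le1/(2\beta)$, the inequalities (17) yield $\ell^{d-1}/R\ge Vw^{-1/(2\beta)}$. Hence
$$
\|\psi_R\|_\infty\lesssim V^{-1}w^{1/(2\beta)},\qquad\|\psi_R\|_2\le\big(\|\psi_R\|_1\|\psi_R\|_\infty\big)^{1/2}\lesssim V^{-1/2}w^{1/(4\beta)} .
$$
The triangle inequality and (16) give the required bounds on $\psi$. ∎

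### B.5 The estimator

**Lemma B.5.** *Let $n$ be large and $\delta=(\log n/n)^{1/(2+\kappa)}$. In both models there is an estimator $\hat g$ with $\sup_{g\in\mathcal G}\mathbb E_g\|\hat g-g\|_{L^\infty([-1,1]^d)}\lesssim\delta$.*

*Proof.* Let $\Psi$ be the family from Proposition B.4. For $\psi\in\Psi$, put $Z_\psi=\frac{4^d}n\sum_iY_i\psi(X_i)$ in the regression model and $Z_\psi=\int\psi\,dY$ in the white noise model. In both cases $\mathbb EZ_\psi=\langle g,\psi\rangle$.

In the white noise model, $Z_\psi$ is Gaussian with variance $O(1/(nV))$. In the regression model, the boundedness of $g$ and the norm bounds on $\psi$ give
$$
\mathbb E|Y_1\psi(X_1)|^k\le k!\,C^kV^{-(k-1)}\qquad\text{for all integers }k\ge2 .
$$
By Bernstein's inequality under moment conditions (Boucheron et al., 2013, Theorem 2.10), both models satisfy
$$
\mathbb P\Big(|Z_\psi-\langle g,\psi\rangle|>C\Big(\sqrt{\tfrac t{nV}}+\tfrac t{nV}\Big)\Big)\le2e^{-t}\qquad\text{for all }t>0 .
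$$
Define $\mathcal E(g'):=\max_{\psi\in\Psi}|Z_\psi-\langle g',\psi\rangle|$. We have $\log|\Psi|\lesssim\log n=nV\delta^2$. A union bound and integration over $t$ therefore give $\mathbb E\,\mathcal E(g)\lesssim\delta$.

Fix a sequence in $\mathcal G$ that is dense with respect to the uniform norm on $Q$. Let $\hat g$ be its first member with $\mathcal E(\hat g)<\inf_{\mathcal G}\mathcal E+\delta$. This choice is measurable, and Proposition B.4 gives
$$
\|\hat g-g\|_{L^\infty([-1,1]^d)}\le C\delta+\mathcal E(\hat g)+\mathcal E(g)\le(C+1)\delta+2\mathcal E(g).
$$
Taking expectations completes the proof. ∎
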